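# Supervised Learning with Similarity Functions: A One-Stage Proof of Utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Kar and Jain (2012): a "good", possibly indefinite, similarity function lets one learn a regressor from $O\big(\frac{B^2}{\epsilon_1^2}\log\frac1\delta\big)$ landmarks and labeled points. Earlier proofs first show that the landmarked space contains a good predictor and then show that such a predictor can be learned. We need neither step. We set the weights of the landmarks by a two-line recursion and apply one scalar inequality to each line. When the two inequalities are added, the terms involving the learned weights cancel in expectation, and Azuma's inequality finishes the proof. The argument is unchanged if the training points also serve as landmarks. The same scalar inequality underlies our proofs of the companion theorems on sparse regression and admissibility. Every tool we use is proved in the paper.

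## 1 Introduction

The aim of this paper is to explain, with as little machinery as possible, why good similarity functions can be used for regression. Extending the classification model of Balcan and Blum [2], Kar and Jain [1] call a similarity function $K$ good if the target is close to a function $x\mapsto\mathbb E_z[w(z)K(x,z)]$ with bounded weights $w$. Their main result, the utility theorem [1, Theorem 5], says that a few random landmarks and labeled points then suffice to learn an almost equally accurate predictor.

A learner in this model faces two sampling errors, one from the landmarks and one from the labeled points. It is customary to treat them in turn, with a different theorem for each. We let the two samples play symmetric roles instead. Each new landmark is weighted by its correlation with the residuals of the earlier labeled points. Each new labeled point has its residual measured against the earlier landmarks. Both sampling errors then enter a single sum of bounded real random variables.

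The whole proof (Appendices A and B.1) consists of one Taylor expansion, used twice, and one application of Azuma's inequality. It uses no approximation lemma, uniform convergence or stability bound, and it solves no optimization problem. It also covers "double dipping", the reuse of training points as landmarks, for which [1] needs a separate appendix.

The method also gives the admissibility theorem [1, Theorem 6] and the sparse utility theorem [1, Theorem 9]. Two of the statements in [1] need care. The squared error clause of the main theorem presupposes a bound on the range of the labels, and the sparse label complexity suppresses a dependence on the density of informative landmarks. We make both explicit and show that neither can be dropped.

**Related Work:** The closest earlier arguments fall into three groups.

a) *Approximation followed by uniform convergence.* The proof in [1] takes an approximation lemma from [3], proved by Hoeffding's inequality, Fubini's theorem and Markov's inequality. It then applies a Rademacher risk bound [4], which rests on McDiarmid's inequality, symmetrization and contraction. Rahimi and Recht [5] had earlier proved essentially the same guarantee for general random features, in the same two stages.

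b) *Approximation followed by a stable or online learner.* The shortest published argument we know is that of Daniely et al. [6, Theorem 5]. It combines a variance computation with the stability theorem for regularized loss minimization. It allows square integrable weights, but bounds only the expected loss. For high confidence one can use online gradient descent [7] and an online-to-batch conversion [8] as the second stage. That stage alone takes a regret bound and a martingale bound, which is all that our proof takes. The approximation stage, with its own concentration argument, must still be added.

c) *Sampled play in games.* Solving a game by adding the regret bounds of two players is a known idea [9, 10, 11]. Our recursion is closest to the randomized algorithms of Grigoriadis and Khachiyan [9] and Clarkson, Hazan and Woodruff [11] for finite matrices. Dai et al. [12] draw one fresh feature and one fresh example per step to minimize a regularized objective. Mensch and Peyré [13] maintain two functions from sample streams for optimal transport.

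We take the idea from the third group, and our lemmas are classical. Our contribution is the observation that running a scalar learner at every point of the domain, on both sides of $K$, bounds the true loss directly.

## 2 Problem formulation and Preliminaries

Let $\mathcal D$ be a distribution on a domain $\mathcal X$, let $y:\mathcal X\to\mathbb R$ be the target, and let $K:\mathcal X\times\mathcal X\to[-1,1]$ be a similarity function. This bound on $K$ is the normalization used in the proofs of [1]. All functions are measurable. The symbols $\mathbb E_x$ and $\mathbb E_z$ denote integration over a fresh point from $\mathcal D$, with everything else held fixed. We write

$$f_w(x)=\mathbb E_z[w(z)K(x,z)],\qquad \mathcal L(h)=\mathbb E_x|y(x)-h(x)|.$$

The definitions below are those of [1], with non-strict inequalities throughout.

**Definition 1 (Good similarity function).** $K$ is *$(\epsilon_0,B)$-good* for a nonnegative loss $\ell$ if some $w:\mathcal X\to[-B,B]$ satisfies $\mathbb E_x\,\ell(f_w(x),y(x))\le\epsilon_0$.

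Let $\operatorname{clip}_A(v)$ be the point of $[-A,A]$ nearest to $v$. For $|p|\le A$ we have

$$|v-p|=|v-\operatorname{clip}_A(v)|+|\operatorname{clip}_A(v)-p|.\tag{1}$$

Hence clipping the labels to $[-A,A]$ does not change $\mathcal L(h)-\mathcal L(h')$ when $h$ and $h'$ are bounded by $A$.

### 2.1 Utility

**Definition 2 (Utility).** $K$ is *$\epsilon_0$-useful* for a loss $\ell$ if there is an algorithm with the following property. Given $\epsilon_1,\delta>0$ and $\mathrm{poly}(1/\epsilon_1,\log(1/\delta))$ labeled and unlabeled samples, it returns a predictor that sees data only through $K$ and that, with probability at least $1-\delta$, has expected loss at most $\epsilon_0+\epsilon_1$.

In asymptotic bounds we assume $\delta\le 1/2$ and $\epsilon_1\le B$. For larger $\epsilon_1$, the zero predictor already has excess absolute loss at most $\epsilon_1$. We establish utility with the following algorithm, in which empty sums are zero.

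> **Algorithm 1: One-pass landmarking**
>
> **Input:** a bound $B$, labeled points $x_1,\dots,x_n$, landmarks $z_1,\dots,z_n$.
>
> For $t=1,\dots,n$, put $y_t=\operatorname{clip}_1(y(x_t)/B)$ and
> $$a_t=\tanh\Big(\frac1{\sqrt n}\sum_{s<t}b_sK(x_s,z_t)\Big),$$
> $$b_t=\tanh\Big(\frac1{\sqrt n}\sum_{s<t}\big(y_t-a_sK(x_t,z_s)\big)\Big).$$
>
> **Output:** $\hat f(x)=\frac Bn\sum_{t=1}^n a_tK(x,z_t)$.

The output has the same form as in [1]. It is a linear predictor of Euclidean norm at most $B$ on the landmarked space $x\mapsto n^{-1/2}(K(x,z_t))_{t\le n}$. The algorithm takes $O(n^2)$ operations, which is the cost of mapping the training set into that space.

### 2.2 Admissibility

Admissibility asks that Definition 1 include every positive semi-definite (PSD) kernel that is good in the large margin sense.

**Definition 3 (Good PSD kernel).** A PSD kernel $K$ with feature map $\Phi$ is *$(\epsilon_0,\gamma)$-good* for $\ell$ if some unit vector $W^*$ satisfies $\mathbb E_x\,\ell\big(\langle W^*,\Phi(x)\rangle/\gamma,\,y(x)\big)\le\epsilon_0$.

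## 3 Applications

We now state the guarantees. All proofs are in the supplementary material.

### 3.1 Real-valued Regression

In this subsection and the next, goodness refers to the $\epsilon$-insensitive loss $\ell_\epsilon(p,v)=\max\{|p-v|-\epsilon,0\}$. Here is the main theorem.

**Theorem 4 (Utility; [1, Theorem 5]).** *Let the pairs $(x_t,z_t)$ be independent across $t$, with $x_t\sim\mathcal D$ and $z_t\sim\mathcal D$. For any $w:\mathcal X\to[-B,B]$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathcal L(\hat f)\le\mathcal L(f_w)+\frac{4B\big(1+\sqrt{2\ln(1/\delta)}\big)}{\sqrt n}.\tag{2}$$

*Consequently, if $K$ is $(\epsilon_0,B)$-good, then $n=O\big(\frac{B^2}{\epsilon_1^2}\log\frac1\delta\big)$ landmarks and labeled points give the following, with probability at least $1-\delta$.*

1. *The absolute loss is at most $\epsilon_0+\epsilon+\epsilon_1$. Thus $K$ is $(\epsilon_0+\epsilon)$-useful for absolute loss.*
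2. *If the labels lie in a given interval of length $M$, then $\hat f$ clipped to that interval has mean squared error at most $M(\epsilon_0+\epsilon+\epsilon_1)$. Thus, for $M\le B$, $K$ is $(B\epsilon_0+B\epsilon)$-useful for mean squared error.*

The points $x_t$ and $z_t$ need not be independent of each other. The choice $z_t=x_t$ is double dipping.

In [1], squared error is likewise obtained by multiplying absolute error by a bound on the residuals, but the bound is left out of the statement. The condition $M\le B$ cannot be relaxed. Take $K\equiv0$ and $\epsilon=0$, and let $y$ equal $M$ on a set of mass $p$ and $0$ elsewhere. Then $K$ is $(pM,B)$-good. A predictor that sees data only through $K$ is constant, so its mean squared error is at least $p(1-p)M^2$. This exceeds $B\cdot pM$ when $M>B$ and $p$ is small. Note also that $\epsilon_1$ is measured in the units of the labels, so it appears in part 2 as $M\epsilon_1$.

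The scalar inequality behind Theorem 4 also gives admissibility. The proofs in [1, 14] use optimality conditions on a finite domain and appeal to variational methods for other domains. Ours applies to every $\mathcal D$ directly.

**Theorem 5 (Admissibility; [1, Theorem 6]).** *For every $\epsilon_1>0$, an $(\epsilon_0,\gamma)$-good PSD kernel is an $\big(\epsilon_0+\epsilon_1,\frac1{2\epsilon_1\gamma^2}\big)$-good similarity function. Conversely, for $\epsilon_1<1/2$ and $\gamma<1$, some regression problem has a $(0,\gamma)$-good kernel that is an $(\epsilon_1,B)$-good similarity function only if $B\ge\frac1{4\epsilon_1\gamma^2}$.*

### 3.2 Sparse regression models

When only a small fraction of the landmarks is informative, one wants a predictor that uses few of them. The model of [1], based on [15], is the following.

**Definition 6.** $K$ is *$(\epsilon_0,B,\tau)$-good* if there are $w:\mathcal X\to[-B,B]$ and $R:\mathcal X\to\{0,1\}$ with $\mathbb E_zR(z)=\tau$ such that $f(x)=\mathbb E_z[w(z)K(x,z)\mid R(z)=1]$ satisfies $\mathbb E_x\,\ell_\epsilon(f(x),y(x))\le\epsilon_0$.

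The analysis in [1] uses a second approximation theorem, a smoothed loss, the convergence theorem for a greedy algorithm [16], and an $L_1$ Rademacher bound. We instead treat a batch of $\lceil1/\tau\rceil$ points as one landmark and repeat the proof of Theorem 4.

**Theorem 7 (Sparse utility; cf. [1, Theorem 9]).** *An $(\epsilon_0,B,\tau)$-good similarity function is $(\epsilon_0+\epsilon)$-useful for absolute loss, with*

$$d=O\Big(\frac{B^2}{\tau\epsilon_1^2}\log\frac1\delta\Big)\ \text{ landmarks and }\ n=O\Big(\frac{B^2}{\epsilon_1^2}\log\frac1{\tau\delta}\Big)\ \text{ labeled points.}$$

*The learned predictor is linear on the landmarked space and has at most $\tau d$ nonzero weights.*

The label bound printed in [1] has the factor $\log\frac B{\epsilon_1\delta}$, which Theorem 7 implies for each fixed $\tau$. The proof there contains a $\log d$ term, so what it yields is $\log\frac B{\tau\epsilon_1\delta}$. Theorem 7 removes $B/\epsilon_1$ from this logarithm. The dependence on $\tau$ cannot be removed.

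**Theorem 8.** *Let $N\ge1$, $\tau=2^{-N-1}$ and $\epsilon=0$. There are $\mathcal D$, $K$ and a family of targets, for each of which $K$ is $(0,1,\tau)$-good, with the following property. Every learner given at most $N/2$ labeled samples has, on some target in the family, absolute loss at least $1/4$ with probability at least $1/2$.*

### 3.3 Other loss functions

On an interval, a convex Lipschitz function is a mixture of absolute values, up to scale and an additive constant. This classical fact transfers (2) to other losses.

**Corollary 9.** *Let $\ell(\cdot,v)$ be convex and $C_L$-Lipschitz on $[-B,B]$ for every label $v$. If $K$ is $(\epsilon_0,B)$-good for $\ell$, then it is $\epsilon_0$-useful for $\ell$. With $n$ landmarks and $n$ labeled points, the excess loss is at most $C_L$ times the last term of (2), with probability at least $1-\delta$.*

This includes the hinge loss, the squared loss with bounded labels, and the ordinal margin loss of [1] with given thresholds. We do not revisit the task-specific theorems of [1] on ordinal error and ranking.

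## 4 Conclusion

The utility theorem for regression follows from two applications of a scalar inequality and one martingale bound. Double dipping needs no further argument, and sparsity needs only a change in what counts as a landmark. Utility asks for some learning algorithm, and ours differs from the empirical risk minimizer used in [1], about which we make no claim. It would be interesting to compare the two algorithms on real data.

## References

[1] P. Kar and P. Jain. Supervised learning with similarity functions. *NIPS*, 2012. arXiv:1210.5840.

[2] M.-F. Balcan and A. Blum. On a theory of learning with similarity functions. *ICML*, 2006.

[3] P. Kar and P. Jain. Similarity-based learning via data driven embeddings. *NIPS*, 2011.

[4] S. Kakade, K. Sridharan and A. Tewari. On the complexity of linear prediction: risk bounds, margin bounds, and regularization. *NIPS*, 2008.

[5] A. Rahimi and B. Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. *NIPS*, 2008.

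[6] A. Daniely, R. Frostig, V. Gupta and Y. Singer. Random features for compositional kernels. arXiv:1703.07872, 2017.

[7] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

[8] N. Cesa-Bianchi, A. Conconi and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory*, 50(9), 2004.

[9] M. Grigoriadis and L. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18(2), 1995.

[10] Y. Freund and R. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29, 1999.

[11] K. Clarkson, E. Hazan and D. Woodruff. Sublinear optimization for machine learning. *Journal of the ACM*, 59(5), 2012.

[12] B. Dai, B. Xie, N. He, Y. Liang, A. Raj, M.-F. Balcan and L. Song. Scalable kernel methods via doubly stochastic gradients. *NIPS*, 2014.

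[13] A. Mensch and G. Peyré. Online Sinkhorn: optimal transport distances from sample streams. *NeurIPS*, 2020.

[14] N. Srebro. How good is a kernel when used as a similarity measure? *COLT*, 2007.

[15] M.-F. Balcan, A. Blum and N. Srebro. Improved guarantees for learning via similarity functions. *COLT*, 2008.

[16] S. Shalev-Shwartz, N. Srebro and T. Zhang. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM Journal on Optimization*, 20(6), 2010.

[17] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[18] K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3), 1967.

[19] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–81.

---

# Supplementary Material

## Appendix A. Proofs of supplementary lemmas

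The first lemma is the regret bound for exponential weights with two experts. The second is Azuma's inequality.

**Lemma 10 ([17, Chapter 2]).** *Let $c_1,\dots,c_n\in[-C,C]$ and $u_t=\tanh\big(\frac1{\sqrt n}\sum_{s<t}c_s\big)$. Then*

$$\Big|\sum_tc_t\Big|\le\sum_tu_tc_t+\Big(\ln2+\frac{C^2}2\Big)\sqrt n.$$

*Proof.* The function $\phi(v)=\sqrt n\,\ln\big(e^{v/\sqrt n}+e^{-v/\sqrt n}\big)$ has $\phi'(v)=\tanh(v/\sqrt n)$ and $\phi''\le1/\sqrt n$. By Taylor's theorem, adding $c_t$ to $\sum_{s<t}c_s$ increases $\phi$ by at most $u_tc_t+C^2/(2\sqrt n)$. Sum over $t$, and use $\phi(0)=\sqrt n\ln2$ and $\phi(v)\ge|v|$. ∎

**Lemma 11 ([18]).** *Let $X_1,\dots,X_n\in[-4,4]$ be adapted to a filtration $(\mathcal F_t)$, with $\mathbb E[X_t\mid\mathcal F_{t-1}]\le\mu$ for a constant $\mu$. Then, with probability at least $1-\delta$,*

$$\sum_tX_t\le n\mu+4\sqrt{2n\ln(1/\delta)}.$$

*Proof.* The function $\lambda\mapsto\ln\mathbb E[e^{\lambda X_t}\mid\mathcal F_{t-1}]$ vanishes at $0$ and has slope at most $\mu$ there. Its second derivative is the variance of a distribution on $[-4,4]$, so it is at most $16$. The function is therefore at most $\lambda\mu+8\lambda^2$ for $\lambda\ge0$. Successive conditioning gives $\mathbb E\,e^{\lambda\sum_t(X_t-\mu)}\le e^{8n\lambda^2}$. Markov's inequality with $\lambda=s/(16n)$ now gives $\mathbb P[\sum_t(X_t-\mu)>s]\le e^{-s^2/(32n)}$. ∎

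## Appendix B. Regression with Similarity Functions

### B.1 Proof of Theorem 4

We may assume that $\mathcal L(f_w)$ is finite. By rescaling and (1), it suffices to prove (2) when $B=1$ and $|y|\le1$. Extend the two lines of Algorithm 1 to the whole domain:

$$w_t(z)=\tanh\Big(\frac1{\sqrt n}\sum_{s<t}b_sK(x_s,z)\Big),\qquad g_t(x)=\tanh\Big(\frac1{\sqrt n}\sum_{s<t}\big(y(x)-a_sK(x,z_s)\big)\Big).$$

These functions are determined by the rounds before $t$, and $a_t=w_t(z_t)$, $b_t=g_t(x_t)$.

For each $x$, apply Lemma 10 to $c_t=y(x)-a_tK(x,z_t)\in[-2,2]$. These numbers sum to $n(y(x)-\hat f(x))$, so integrating over $x$ gives

$$n\mathcal L(\hat f)\le\sum_t\underbrace{\mathbb E_x\big[g_t(x)\big(y(x)-w_t(z_t)K(x,z_t)\big)\big]}_{P_t}+(\ln2+2)\sqrt n.\tag{3}$$

For each $z$, apply Lemma 10 to $c_t=b_tK(x_t,z)\in[-1,1]$. Since $w(z)\sum_tc_t\le|\sum_tc_t|$, integrating over $z$ gives

$$0\le\sum_t\underbrace{g_t(x_t)\big(f_{w_t}(x_t)-f_w(x_t)\big)}_{Q_t}+\big(\ln2+\tfrac12\big)\sqrt n.\tag{4}$$

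Adding (3) and (4), we get $n\mathcal L(\hat f)\le\sum_t(P_t+Q_t)+4\sqrt n$, where $|P_t+Q_t|\le4$.

Let $\mathcal F_t$ be generated by the first $t$ pairs. Given $\mathcal F_{t-1}$, the term $P_t$ depends only on $z_t$, the term $Q_t$ depends only on $x_t$, and both points have law $\mathcal D$. Therefore

$$\mathbb E[P_t+Q_t\mid\mathcal F_{t-1}]=\mathbb E_x[g_t\cdot(y-f_{w_t})]+\mathbb E_x[g_t\cdot(f_{w_t}-f_w)]=\mathbb E_x[g_t\cdot(y-f_w)]\le\mathcal L(f_w).$$

Lemma 11 now gives (2).

If $w$ witnesses goodness, then $\mathcal L(f_w)\le\epsilon_0+\epsilon$, because $|p-v|\le\ell_\epsilon(p,v)+\epsilon$. Part 1 follows by taking $n=\big\lceil16B^2\big(1+\sqrt{2\ln(1/\delta)}\big)^2/\epsilon_1^2\big\rceil$. For part 2, clipping to the label interval does not increase $|y-\hat f|$, and afterwards $(y-\hat f)^2\le M|y-\hat f|$. ∎

### B.2 Proof of Theorem 5

**Part 1: Admissibility.** Put $h=\langle W^*,\Phi(\cdot)\rangle/\gamma$, $B=\frac1{2\epsilon_1\gamma^2}$ and $A=\max\{B,1/\gamma\}$. Let $y'(x)$ be the point of $[y(x)-\epsilon,y(x)+\epsilon]$ nearest to $h(x)$. Then $|y'-h|=\ell_\epsilon(h,y)$, and $\ell_\epsilon(p,y)\le|y'-p|$ for every $p$. So it suffices to find $w$ with $|w|\le B$ and

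$$\mathbb E_x|y'-f_w|\le\mathbb E_x|y'-h|+\epsilon_1.$$

Both $h$ and $f_w$ are bounded by $A$, so by (1) we may assume $|y'|\le A$. For $t=1,\dots,n$, define recursively

$$g_t=\tanh\Big(\frac1{\sqrt n}\sum_{s<t}(y'-f_{Bg_s})\Big),\qquad V_t=\mathbb E_x[g_t(x)\Phi(x)].$$

Since $f_{Bg_t}=B\langle V_t,\Phi(\cdot)\rangle$, we have

$$\mathbb E_x[g_t\cdot(y'-f_{Bg_t})]=\mathbb E_x[g_t\cdot(y'-h)]+\frac{\langle W^*,V_t\rangle}\gamma-B\|V_t\|^2\le\mathbb E_x|y'-h|+\frac1{4B\gamma^2}.$$

Let $w=\frac Bn\sum_tg_t$. Applying Lemma 10 to $c_t=y'(x)-f_{Bg_t}(x)$ and integrating over $x$ gives

$$\mathbb E_x|y'-f_w|\le\mathbb E_x|y'-h|+\frac{\epsilon_1}2+\frac{\ln2+2A^2}{\sqrt n}.$$

A large enough $n$ proves the claim.

**Part 2: Tightness.** We use a three-point variant of the examples in [1, 14], with $\epsilon=0$ as in [1]. Give each of the points $x_\pm=(\pm\gamma,\sqrt{1-\gamma^2})$ mass $\epsilon_1$ and label $\pm1$. Give $(0,1)$ the remaining mass and label $0$. The vector $W^*=(1,0)$ shows that the inner product is a $(0,\gamma)$-good kernel. If $|w|\le B$, then

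$$f_w(x_+)-f_w(x_-)=2\epsilon_1\gamma^2\big(w(x_+)-w(x_-)\big)\le4\epsilon_1\gamma^2B.$$

Hence $\mathcal L(f_w)\ge\epsilon_1(2-4\epsilon_1\gamma^2B)$, and $\mathcal L(f_w)\le\epsilon_1$ forces $B\ge\frac1{4\epsilon_1\gamma^2}$. ∎

## Appendix C. Sparse Regression with Similarity Functions

### C.1 Proof of Theorem 7

Let $m=\lceil1/\tau\rceil$. For a batch $Z=(z_1,\dots,z_m)$, write $K(x,Z)=(K(x,z_i))_{i\le m}$. For $v\in\mathbb R^m$, put $\sigma(v)_i=\sinh v_i/\sum_l\cosh v_l$, so that $\|\sigma(v)\|_1\le1$. We need the vector form of Lemma 10.

**Lemma 12 ([17, Chapter 2]).** *Let $c_1,\dots,c_n\in[-1,1]^m$, $\eta=\sqrt{2\ln(2m)/n}$ and $u_j=\sigma\big(\eta\sum_{l<j}c_l\big)$. Then*

$$\Big\|\sum_jc_j\Big\|_\infty\le\sum_j\langle u_j,c_j\rangle+\sqrt{2n\ln(2m)}.$$

*Proof.* The function $\phi(v)=\eta^{-1}\ln\sum_i(e^{\eta v_i}+e^{-\eta v_i})$ is at least $\|v\|_\infty$ and has gradient $\sigma(\eta v)$. Its second derivative in the direction $c_j$ is $\eta$ times the variance of a distribution on the numbers $\pm c_{j,i}$, so it is at most $\eta$. Telescoping as in Lemma 10 gives the additive term $\eta^{-1}\ln(2m)+\eta n/2=\sqrt{2n\ln(2m)}$. ∎

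**Batches as landmarks.** Let $w,R,f$ be as in Definition 6. Divide $w$ and the labels by $2B$, clip the labels to $[-1,1]$, and multiply the final output by $2B$. By (1), we may then work with $|w|\le\frac12$ and $|y|\le1$.

A batch $Z\sim\mathcal D^m$ contains a point with $R=1$ with probability $q=1-(1-\tau)^m>\frac12$. If $z_i$ is the first such point, put $u(Z)=w(z_i)e_i/q$, where $e_i$ is the $i$-th coordinate vector. If there is none, put $u(Z)=0$. When it exists, the first such point has law $\mathcal D(\cdot\mid R=1)$. Hence

$$\|u(Z)\|_1\le1,\qquad\mathbb E_Z\langle u(Z),K(x,Z)\rangle=f(x).\tag{5}$$

The algorithm keeps at most one landmark from each batch, chosen at random as in Maurey's method [19].

> **Algorithm 2: Sparse one-pass landmarking (normalized labels)**
>
> **Input:** independent batches $Z_1,\dots,Z_k\sim\mathcal D^m$ and, independently, $n=kr$ labeled samples $x_j$, with indices split into consecutive blocks $I_1,\dots,I_k$ of size $r$. Let $\eta$ be as in Lemma 12.
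>
> For $t=1,\dots,k$:
>
> 1. Let $g_t(x)=\tanh\big(\frac1{\sqrt k}\sum_{s<t}(y(x)-p_s(x))\big)$, and compute $b_j=g_t(x_j)$ for $j\in I_t$.
> 2. Let $u_j(Z)=\sigma\big(\eta\sum_{l<j}b_lK(x_l,Z)\big)$, and compute $v=\frac1r\sum_{j\in I_t}u_j(Z_t)$.
> 3. Pick the index $i$ with probability $|v_i|$ and set $p_t=\operatorname{sign}(v_i)K(\cdot,Z_{t,i})$. With the remaining probability $1-\|v\|_1$, set $p_t=0$.
>
> **Output:** $\hat f=\frac1k\sum_tp_t$.

The algorithm draws $d=km$ landmarks and keeps at most $k\le\tau d$ of them.

**Analysis.** Put $f_j(x)=\mathbb E_Z\langle u_j(Z),K(x,Z)\rangle$. Exactly as in (3), Lemma 10 gives

$$k\mathcal L(\hat f)\le\sum_tP_t+3\sqrt k,\qquad P_t=\mathbb E_x[g_t\cdot(y-p_t)].$$

For each $Z$, apply Lemma 12 to $c_j=b_jK(x_j,Z)$ and use $\langle u(Z),\sum_jc_j\rangle\le\|\sum_jc_j\|_\infty$. Integrating over $Z$ with (5) and dividing by $r$ gives

$$0\le\sum_tQ_t+\frac{\sqrt{2n\ln(2m)}}r,\qquad Q_t=\frac1r\sum_{j\in I_t}g_t(x_j)\big(f_j(x_j)-f(x_j)\big).$$

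Again $|P_t+Q_t|\le4$. Condition on the history $\mathcal F_{t-1}$ of the earlier rounds, which fixes $g_t$. For $j\in I_t$, the functions $u_j$ and $f_j$ now depend only on labeled points of index less than $j$, so they are independent of $x_j$ and $Z_t$. Write $\bar f_t(x)=\frac1r\sum_{j\in I_t}\mathbb E[f_j(x)\mid\mathcal F_{t-1}]$.

Averaging over step 3, then over $Z_t$, and then over the labeled points gives $\mathbb E[p_t(x)\mid\mathcal F_{t-1}]=\bar f_t(x)$. In $Q_t$, we average the $j$-th summand over $x_j$ first. Together these give

$$\mathbb E[P_t+Q_t\mid\mathcal F_{t-1}]=\mathbb E_x[g_t\cdot(y-\bar f_t)]+\mathbb E_x[g_t\cdot(\bar f_t-f)]\le\mathcal L(f).$$

Add the two regret inequalities, apply Lemma 11 over the $k$ rounds, and undo the normalization. With probability at least $1-\delta$,

$$\mathcal L(\hat f)\le\epsilon_0+\epsilon+2B\left(\frac{3+4\sqrt{2\ln(1/\delta)}}{\sqrt k}+\sqrt{\frac{2\ln(2m)}n}\right).$$

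Take $k=\big\lceil16B^2\big(3+4\sqrt{2\ln(1/\delta)}\big)^2/\epsilon_1^2\big\rceil$, and let $n$ be the least multiple of $k$ that is at least $32B^2\ln(2m)/\epsilon_1^2$. The last term is then at most $\epsilon_1$. Since $m\le2/\tau$ and $n\le k+32B^2\ln(2m)/\epsilon_1^2$, both $d$ and $n$ have the stated orders. ∎

### C.2 Proof of Theorem 8

We encode a finite class in a similarity function, in the manner of [15]. Let $\mathcal X$ be the disjoint union of $\{1,\dots,N\}$ and $\{\pm1\}^N$, with mass $1/2$ spread uniformly on each part. Put $K(i,s)=K(s,i)=s_i$ for an index $i$ and a sign vector $s$, and $K=0$ on all other pairs. For the target $y_s=K(\cdot,s)$, the choices $w\equiv1$ and $R=\mathbb 1_{\{s\}}$ show that $K$ is $(0,1,2^{-N-1})$-good.

Draw $s$ uniformly, and fix the sample points and the learner's randomness. At least $N/2$ indices are absent from the labeled sample. Flipping the signs of $s$ at all these indices gives a vector $s'$ for which the learner returns the same predictor. The losses of this predictor on $y_s$ and $y_{s'}$ sum to at least $\frac N2\cdot\frac1{2N}\cdot2=\frac12$, so one of them is at least $\frac14$. The map $s\mapsto s'$ pairs up the sign vectors. The loss is therefore at least $\frac14$ with probability at least $\frac12$ for a random $s$, and hence for some fixed $s$. ∎

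## Appendix D. Other Loss Functions

### D.1 Proof of Corollary 9

Fix a label $v$, and let $\ell'(p,v)$ be the right derivative in $p$. On $[-B,B)$ it is nondecreasing, right continuous and bounded in absolute value by $C_L$. So there is a random variable $\theta\in[-B,B]$ with

$$\mathbb P[\theta\le p]=\tfrac12\big(1+\ell'(p,v)/C_L\big)\qquad\text{for }-B\le p<B.$$

The Lipschitz function $p\mapsto C_L\,\mathbb E|p-\theta|$ has right derivative $C_L(2\,\mathbb P[\theta\le p]-1)=\ell'(p,v)$. It therefore differs from $\ell(\cdot,v)$ by a constant on $[-B,B]$.

Replace each training label by an independent draw of the corresponding $\theta$, and run Algorithm 1. Theorem 4 applies, since $\theta$ is a deterministic target on the domain $\mathcal X\times[0,1]$, where the second coordinate is uniform, supplies the randomness, and is ignored by $K$ and $w$. The excess $\ell$-loss of $\hat f$ over $f_w$ equals $C_L$ times its excess absolute loss for this target. Inequality (2) completes the proof. ∎
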